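# Nearly Linear Iteration Complexity of a Decomposition Method for Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods are slow for linear support vector machines, and existing convergence results do not tell how their iteration count grows with the amount of data. We determine this growth, up to logarithmic factors, for SMO with the maximal violating pair. Let $l$ examples be drawn independently from two overlapping classes in a fixed dimension, for instance from Gaussian mixtures. We prove that the number of iterations needed to reach a tolerance $\epsilon$ is at least of order $Cl$ and at most of order $Cl\,\mathrm{polylog}(l)+\log(1/\epsilon)$. In particular, although the kernel matrix is singular, the final linear rate depends on neither $l$ nor the penalty $C$.

# 1 Introduction

For examples $(x_i,y_i)\in R^n\times\{1,-1\}$, $i=1,\ldots,l$, a linear support vector machine (SVM) (Cortes and Vapnik, 1995) is trained through the dual problem

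$$\begin{aligned}\min_\alpha\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\ \text{subject to}\quad & 0\le\alpha_i\le C,\ i=1,\ldots,l,\qquad y^T\alpha=0,\end{aligned}\tag{1.1}$$

where $e=(1,\ldots,1)^T$ and $Q_{ij}=y_iy_jx_i^Tx_j$. A standard solver is Sequential Minimal Optimization (SMO) (Platt, 1998) with the maximal violating pair (Keerthi et al., 2001). It is the method of $SVM^{light}$ (Joachims, 1998) with working sets of size two.

Lin (2001b) proved that this method eventually converges linearly if $Q$ is positive definite and the solution is non-degenerate. Linear SVM with $l>n$ is not covered. Lin suggested viewing its slow training as a case of ill-conditioning, and left its theory open. This raises three questions. Is the final rate really poor? How long does it take to reach the final iterations? How does the whole count depend on $l$ and $C$?

We answer these questions for random data and the unmodified algorithm. For example, take any bounded distribution, add Gaussian noise to the attributes, and suppose that some linear classifier has a smaller hinge risk than every constant. With probability as close to one as desired, the number $T(\epsilon)$ of iterations satisfies

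$$Cl/K\ \le\ T(\epsilon)\ \le\ K\big(Cl\log^{n+8}l+\log(1/\epsilon)\big)\tag{1.2}$$

for large $l$, simultaneously for all $C\ge1$ and $0<\epsilon\le1$. The constant $K$ does not depend on $l$, $C$, or $\epsilon$.

The main obstacle is that a step stopped by a bound may make arbitrarily little progress. Many such steps can occur only if variables often reverse their direction. We show by a geometric argument that few variables can do so within a short stretch of the run.

Section 2 describes the method and Section 3 reviews earlier results. The bounds are proved in Section 4 and interpreted in Section 5. Section 6 verifies the assumptions for concrete distributions. Section 7 discusses the sources of our techniques and what remains open.

# 2 The Method of the Maximal Violating Pair

Let $\beta_i\equiv y_i\alpha_i$, which ranges over an interval of length $C$, and define

$$w\equiv\sum_i\beta_ix_i,\qquad g_i\equiv-y_i\nabla f(\alpha)_i=y_i-w^Tx_i .$$

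Let $I_{up}$ contain the indices whose $\beta_i$ is not at the upper end of its interval, and $I_{low}$ those whose $\beta_i$ is not at the lower end. Put

$$m\equiv\max_{i\in I_{up}}g_i,\qquad M\equiv\min_{i\in I_{low}}g_i,\qquad v\equiv m-M .$$

A feasible $\alpha$ is optimal exactly when its violation $v$ is at most zero. Otherwise the method selects a *top* index $i\in I_{up}$ with $g_i=m$ and a *bottom* index $j\in I_{low}$ with $g_j=M$. It increases $\beta_i$ and decreases $\beta_j$ by the largest feasible amount

$$\delta\le v/\|x_i-x_j\|^2 .\tag{2.1}$$

The iteration is *clipped* if (2.1) is strict. In that case one of the two variables reaches a bound.

Ties are broken arbitrarily when $w\ne0$. When $w=0$, a whole class is tied, and we take the top with the smallest and the bottom with the largest first attribute. Let $u\equiv w$ if $w\ne0$, and $u\equiv(1,0,\ldots,0)^T$ otherwise. The selection has the following property.

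**(H)** Every example with label $y_i$ and $u^Tx<u^Tx_i$ has its $\beta$ at the upper end. Every example with label $y_j$ and $u^Tx>u^Tx_j$ has its $\beta$ at the lower end.

Iteration $k$ leads from $\alpha^k$ to $\alpha^{k+1}$, and $\alpha^0=0$. If an optimum is reached, we regard the sequence as constant afterwards. Write $f^*$ for the optimal value, and define

$$\Delta_k\equiv f(\alpha^k)-f^*,\qquad \sigma_k\equiv\sum_{t<k}\delta_t,\qquad T(\epsilon)\equiv\min\{k\mid v_k\le\epsilon\}.$$

A step decreases $f$ by $\delta v-\delta^2\|x_i-x_j\|^2/2$, so

$$\Delta_k-\Delta_{k+1}\ge\delta_kv_k/2 .\tag{2.2}$$

Let $L\equiv2\max_p\|x_p\|^2$. Only $j$ can enter $I_{up}$ and only $i$ can enter $I_{low}$. Hence, for every $p$,

$$|g_p^{k+1}-g_p^k|\le L\delta_k,\qquad m_{k+1}\le m_k+L\delta_k,\qquad M_{k+1}\ge M_k-L\delta_k .\tag{2.3}$$

# 3 Existing Convergence Results

Keerthi and Gilbert (2002) proved that $T(\epsilon)$ is finite. The first result on the rate is due to Lin (2001b):

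**Theorem 1** *If $Q$ is positive definite and the solution satisfies strict complementarity, there is $c<1$ such that $\Delta_{k+1}\le c\Delta_k$ for all sufficiently large $k$.*

The bound obtained for $c$ approaches one as the relevant part of $Q$ approaches singularity. The iteration from which the inequality holds is not estimated.

The closest result to ours is that of List and Simon (2009). For methods including the one in Section 2, they show that an objective error $\epsilon$ is reached in $O(\log(1/\epsilon))$ iterations if $f$ is strictly convex, and in $O(1/\epsilon)$ iterations in general. The constants depend on the problem, and linear SVM belongs to the second case. In the other direction, Kao et al. (2004) studied a fixed non-separable data set and found that the count grows at least linearly in $C$.

Further rates are known for different algorithms. Tseng and Yun (2009) and Ramesh et al. (2023) use selections which take the distances to the bounds into account. The latter authors single out clipped steps as the difficulty with the maximal violating pair. Shalev-Shwartz and Zhang (2013) analyze random selection without the equality constraint. None of these works gives a count nearly linear in $l$ for the method of Section 2.

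# 4 Main Results on the Number of Iterations

The dimension $n$ is fixed. Examples are drawn independently from a fixed distribution with joint density $\rho_y(x)$. We write $\rho_y(S)\equiv\int_S\rho_y$ and $\pi_y\equiv\rho_y(R^n)$.

**Assumption 1 (Overlap)** *Both densities vanish outside an open convex set $\Omega$ and are bounded away from zero on its compact subsets. For some $K_0$, $\rho_y(x)\le K_0e^{-\|x\|/K_0}$.*

For $\theta=(w,b)$ and $z=(x,1)$, let $R(\theta)\equiv E(1-y\theta^Tz)_+$ be the hinge risk. The best constant classifier has risk $2\min(\pi_1,\pi_{-1})$.

**Assumption 2 (Nontriviality)** *$\inf_\theta R(\theta)<2\min(\pi_1,\pi_{-1})$.*

A *box* is a parallelepiped. Its *double* is its dilation by two about its center.

**Assumption 3 (Covering)** *For every $l$ there are $J=J(l)\ge1$ boxes whose union has probability at least $1-J/l$. On the double of each box, each $\rho_y$ is positive and varies by at most a factor $K_0$.*

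Section 6 shows that $J=O(\log^nl)$ for the distributions in (1.2). We fix a failure probability $\omega>0$. The letter $K$ denotes constants which depend only on the distribution, $K_0$, and $\omega$, and which may change from line to line.

**Theorem 2** *Under Assumptions 1–3 there are constants $K$ and $c<1$ such that, for all large $l$, the following holds with probability at least $1-\omega$. For every $C\ge1$ there is*

$$k_1\le K\,C\,l\,J\log^8l\tag{4.1}$$

*such that all iterations from $k_1$ on work within one set of at most $n+1$ variables. Moreover, for all $k\ge0$ and $0<\epsilon\le1$,*

$$\Delta_{k_1+k}\le Kc^k\qquad\text{and}\qquad T(\epsilon)\le k_1+K(1+\log(1/\epsilon)).\tag{4.2}$$

The proofs of this theorem and the next use five lemmas, which are placed at the end of the section.

**Proof.** We work on the events of Lemmas 1, 4, and 5. Each is valid for all $C\ge1$ at once. In particular, $L\le K\log^2l$. Set

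$$\epsilon_1\equiv1/(l\log^3l),\qquad k_1\equiv T(\epsilon_1).$$

*Iterations before $k_1$.* By Lemma 4, $\Delta_k\le\Lambda v_k^2$ for $k<k_1$, where $\Lambda=KCl\log^4l$. As $v_0=2$, Lemma 2 gives

$$S\equiv\sigma_{k_1}\le KCl\log^4l,\tag{4.3}$$

and divides these iterations into

$$N\le KCl\log^7l\tag{4.4}$$

blocks. Each block has at most one unclipped iteration, and no index is both a top and a bottom within a block. It remains to count clipped iterations.

For an interval $I$ of iterations, let $s(I)$ be the difference between the largest and the smallest $\sigma_k$, $k\in I$. Let $Z(I)$ be the set of indices which are a top at some iteration of $I$ and a bottom at another. Lemma 3 states that

$$|Z(I)|\le KJ\,\big(s(I)/C+\log l\big).\tag{4.5}$$

Assign to each clipped iteration one variable which reaches a bound in it. At most $l$ iterations are the first assigned to their variable. For any other one, say $k'$ with variable $p$, let $k$ be the preceding iteration assigned to $p$. We call $\sigma_{k'}-\sigma_k$ the *age* of $k'$. After iteration $k$, the next move of $p$ must be in the opposite direction. Therefore $p\in Z([k,k'])$.

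First consider ages below $C$. Within a block $[a,a']$ the assigned variables are distinct. Those with age below $C$ belong to $Z(I)$, where

$$I=\{k\le a'\mid\sigma_k>\sigma_a-C\},\qquad s(I)\le C+\sigma_{a'}-\sigma_a .$$

Summing (4.5) over the blocks, we find at most $KJ(N\log l+S/C)$ such iterations.

Next consider ages in $[h,2h)$, where $h=2^jC\le S$ and $j\ge0$. The interval $[\sigma_k,\sigma_{k'}]$ lies in one of the windows $[th,(t+3)h)$, $t=0,\ldots,\lfloor S/h\rfloor$. Intervals belonging to one variable have disjoint interiors, so a window contains at most three of them. By (4.5), the number of these iterations is at most

$$K\,\frac Sh\,J\Big(\frac hC+\log l\Big).$$

By (4.3) there are $O(\log l)$ values of $j$, and the sum over them is at most $KJ(S/C)\log l$. Altogether,

$$k_1\le l+N+KJ(N+S/C)\log l,$$

and (4.1) follows from (4.3) and (4.4).

*Iterations from $k_1$ on.* We may assume $v_{k_1}>0$. Let $b\equiv M_{k_1}$ and

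$$E\equiv\{i\mid |g_i^{k_1}-b|\le\eta/l\},$$

with the constant $\eta$ of Lemma 5. Then $|E|\le n+1$, $\|x_i\|\le1/\eta$ for $i\in E$, and

$$\Big\|\sum_{i\in E}d_ix_i\Big\|\ge\eta\|d\|\quad\text{whenever}\quad\sum_{i\in E}d_i=0.\tag{4.6}$$

For large $l$, the pair selected at $k_1$ lies in $E$.

Consider the restricted problem in which variables outside $E$ keep their values at $k_1$. Take a feasible point of it with violation $v>0$. A feasible change $d$ of $\beta$ decreases $f$ by

$$g^Td-\tfrac12\Big\|\sum_id_ix_i\Big\|^2\le\tfrac v2\sqrt{n+1}\,\|d\|-\tfrac{\eta^2}2\|d\|^2\le\Lambda_Ev^2,\qquad\Lambda_E\equiv\frac{n+1}{8\eta^2}.\tag{4.7}$$

So Lemma 2 applies to the restricted problem, and the sum of all its step sizes is at most $4\Lambda_E\epsilon_1$. By (2.3), during the restricted run every $g_p$, including those with $p\notin E$, changes by at most $4L\Lambda_E\epsilon_1=o(1/l)$. Also, the restricted $m$ stays below $b+o(1/l)$ and the restricted $M$ stays above $b-o(1/l)$.

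An index with $g_p^{k_1}>b+\eta/l$ is not in $I_{up}$, and its $g_p$ stays above the restricted $m$. An index with $g_p^{k_1}<b-\eta/l$ is not in $I_{low}$, and its $g_p$ stays below the restricted $M$. Thus no index outside $E$ ever belongs to a violating pair, and the actual run is a run on the restricted problem.

For this problem, $\Lambda_E$ and the constant $L\le2/\eta^2$ are independent of $l$ and $C$. A block has at most $n+2$ iterations. By Lemma 2, a violation of at most $\epsilon$ is reached within $K(1+\log(1/\epsilon))$ further iterations. This is the second part of (4.2).

By (4.9) below, $\Delta_k\le Clv_k$ whenever $v_k>0$, so the restricted optimal value is $f^*$. Hence (4.7) gives $\Delta_k\le\Lambda_E\epsilon^2$ once a violation of at most $\epsilon$ has occurred at or after $k_1$. Since $\Delta_k$ is nonincreasing, the first part of (4.2) follows. □

The factor $Cl$ cannot be avoided, even for a loose tolerance.

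**Theorem 3** *Under Assumption 1, with probability tending to one, $T(\epsilon)\ge Cl/K$ for all $C\ge1$ and $0<\epsilon<2$.*

**Proof.** Take a closed ball in $\Omega$ with center $x_0$ and radius $2r$. By Lemma 1(b), there is $a>0$ such that for every unit vector $\hat u$, each of the half-spaces

$$\hat u^T(x-x_0)<-r\qquad\text{and}\qquad\hat u^T(x-x_0)>r$$

contains at least $al$ examples of each label.

Suppose $e^T\alpha<aCl$, and let $\hat u=u/\|u\|$. The first half-space contains a positive example $p$ with $\alpha_p<C$. The second contains a negative example $q$ with $\alpha_q<C$. Then $p\in I_{up}$, $q\in I_{low}$, and

$$v\ge g_p-g_q=2+w^T(x_q-x_p)\ge2 .$$

For the selected pair, $g_i\ge g_p$ and $y_i\le1$ imply $u^Tx_i\le u^Tx_p$. If $w=0$, this follows from the rule for ties. Likewise $u^Tx_j\ge u^Tx_q$. Therefore $\|x_i-x_j\|\ge2r$, and by (2.1) and (2.2) the step decreases $f$ by at least $2r^2\delta^2$.

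Let $k$ be the first index with $e^T\alpha^k\ge aCl$. The method cannot stop before $k$. By the Cauchy–Schwarz inequality,

$$2r^2\sigma_k^2/k\le2r^2\sum_{t<k}\delta_t^2\le-f(\alpha^k)\le e^T\alpha^k\le2\sigma_k .$$

Hence $k\ge r^2\sigma_k\ge r^2aCl/2$. □

We now prove the lemmas. Let $N_y(S)$ be the number of examples with label $y$ in a set $S$.

**Lemma 1** *With probability tending to one:*

*(a) $\max_i\|x_i\|\le K\log l$.*

*(b) For both labels and every intersection $S$ of at most $2n+2$ open or closed half-spaces,*

$$N_y(S)\le2l\rho_y(S)+K\log l,\qquad l\rho_y(S)\le2N_y(S)+K\log l .$$

*(c) At most $KJ\log l$ examples lie outside the boxes of Assumption 3.*

**Proof.** Part (a) follows from the tail bound in Assumption 1, and (c) from Chernoff's inequality. Part (b) is the relative deviation bound for a class of finite VC dimension (Vapnik, 1998, Chapter 4). It states that with probability at least $1-1/l$, uniformly over the class,

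$$|N_y(S)-l\rho_y(S)|^2\le K\max\{N_y(S),l\rho_y(S)\}\log l .\qquad\square$$

**Lemma 2** *Run the method from any feasible point, possibly with some variables held fixed. Here $v$, $\Delta$, and $L$ refer to the problem in the remaining variables. Let $0<\epsilon<v_0$, and suppose $\Delta_k\le\Lambda v_k^2$ for $k<T(\epsilon)$. Then $T(\epsilon)$ is finite and $\sigma_{T(\epsilon)}\le4\Lambda v_0$. The iterations before $T(\epsilon)$ can be divided into at most*

$$80(1+L\Lambda)\big(1+\log(v_0/\epsilon)\big)$$

*consecutive blocks. In each block, only the last iteration may be unclipped, and no index is both a top and a bottom.*

**Proof.** All sums are over $k<T(\epsilon)$. For $t\le\Delta_k$ we have $v_k^2\ge\max(\epsilon^2,t/\Lambda)$. With (2.2) and $\Delta_0\le\Lambda v_0^2$,

$$\sum_k\delta_k\le\int_0^{\Delta_0}\frac{2\,dt}{\sqrt{t/\Lambda}}\le4\Lambda v_0$$

and

$$\Phi\equiv\sum_k\frac{\delta_k}{v_k}\le\int_0^{\Delta_0}\frac{2\,dt}{\max(\epsilon^2,t/\Lambda)}\le2\Lambda\Big(1+2\log\frac{v_0}\epsilon\Big).\tag{4.8}$$

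A block starting at iteration $a$ includes the iterations $k\ge a$ for as long as

$$\sigma_k-\sigma_a<v_a/(8L)\qquad\text{and}\qquad v_k\ge v_a/2 .$$

An unclipped iteration has $\delta_k\ge v_k/(2L)\ge v_a/(4L)$, so it ends its block. Suppose $p$ is the top at $k$ and the bottom at $k'>k$ in one block. By (2.3),

$$M_{k'}=g_p^{k'}\ge m_k-L(\sigma_{k'}-\sigma_k)\ge m_{k'}-2L(\sigma_{k'}-\sigma_k).$$

This gives $v_{k'}<v_a/4$, a contradiction. The opposite order is symmetric. In particular, a variable reaches a bound at most once per block, so blocks are finite.

Within a block, $v_k\le2v_a$ by (2.3). A block ended by the first condition therefore contributes at least $1/(16L)$ to $\Phi$. There are at most $16L\Phi$ such blocks.

Over a block ended by the second condition, $\log v$ falls by at least $\log2$. In any iteration, $\log v$ rises by at most $2L\delta_k/v_k$. Apart from the final block, there are thus at most $(\log(v_0/\epsilon)+2L\Phi)/\log2$ blocks of this kind. The result follows from (4.8). □

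The next lemma is the geometric part of the analysis.

**Lemma 3** *On the event of Lemma 1, (4.5) holds for every interval $I$ of iterations.*

**Proof.** Fix a label $y$, and consider only members of $Z(I)$ with this label. For each such $p$, property (H) gives two open half-spaces $A_p$ and $B_p$ with $x_p$ on their boundaries. At some iteration of $I$, all examples of label $y$ in $A_p$ are at their upper ends. At another, all those in $B_p$ are at their lower ends.

For any two members $p$ and $q$, possibly equal, each example of label $y$ in $A_p\cap B_q$ moves by $C$ between two iterations of $I$. The total movement of all variables between these iterations is at most $2s(I)$. So $N_y(A_p\cap B_q)\le2s(I)/C$, and by Lemma 1(b),

$$\rho_y(A_p\cap B_q)\le\tau\equiv\big(4s(I)/C+K\log l\big)/l .$$

Fix a box $P$ of Assumption 3. After an affine change of coordinates, $P=[-1,1]^n$, and the density on $2P$ is between some $\varrho>0$ and $K_0\varrho$. For $x\in P$ we have $x+P\subset2P$ and $P\subset x+2P$. Fix one member $p$ with $x_p\in P$. The members $q$ in $P$ fall into three groups.

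1. *Those with $x_q\notin A_p\cup B_p$.* Let $W$ be the complement of $A_p\cup B_p$. Up to a null set, $W$ is the reflection of the cone $A_p\cap B_p$ through $x_p$. Hence
$$\mathrm{vol}(W\cap P)\le2^n\,\mathrm{vol}\big(A_p\cap B_p\cap(x_p+P)\big)\le2^n\tau/\varrho .$$

2. *Those with $x_q\in A_p$.* Take the one farthest from the boundary of $A_p$, at distance $d$. Let $W'$ be the slab of points of $A_p$ at distance less than $2d$ from that boundary. It contains the whole group and is symmetric about $x_q$. Therefore $B_q$ contains half of the volume of $W'\cap(x_q+P)$. As $W'$ is convex and lies in $A_p$,
$$\mathrm{vol}(W'\cap P)\le2^n\,\mathrm{vol}\big(W'\cap(x_q+P)\big)\le2^{n+1}\tau/\varrho .$$

3. *Those with $x_q\in B_p$.* The same argument applies with $A$ and $B$ exchanged.

Each group thus lies in an intersection of $2n+2$ half-spaces with probability at most $K\tau$. By Lemma 1(b), $P$ contains at most $K(s(I)/C+\log l)$ members. We sum over the two labels and the $J$ boxes, and add the examples counted in Lemma 1(c). □

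For the last two lemmas, let $z_i\equiv(x_i,1)$ and $r_i(\theta)\equiv y_i-\theta^Tz_i$. With a feasible $\alpha$ of violation $v>0$ we associate $\theta(\alpha)\equiv(w,M)$.

**Lemma 4** *The risk $R$ has a unique minimizer $\theta^*=(w^*,b^*)$. It has $w^*\ne0$, and both hyperplanes $H_y\equiv\{x\mid w^{*T}x+b^*=y\}$ meet $\Omega$. For large $l$, with probability at least $1-\omega/3$, the following hold for all $C\ge1$ and all feasible $\alpha$ with $v>0$:*

*(a) $f(\alpha)-f^*\le KC(lv^2+v\log l)$.*

*(b) If $v\le1/l$, then $\|\theta(\alpha)-\theta^*\|\le K/\sqrt l$.*

**Proof.** By Assumption 1, the convex function $R$ is coercive, so it has a minimizer $\theta^*$. Assumption 2 gives $w^*\ne0$. Hence $R$ is differentiable at $\theta^*$, with zero gradient.

Let $h(x)=w^{*T}x+b^*$, and suppose $H_{-1}$ misses $\Omega$. If $h<-1$ on $\Omega$, then $R(\theta^*)\ge2\pi_1$. If $h>-1$ on $\Omega$, the risk of $1+s(h-1)$ is affine in $s\in[0,1]$ and has zero derivative at $s=1$. Then $R(\theta^*)=2\pi_{-1}$. Both cases contradict Assumption 2. The argument for $H_1$ is symmetric.

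Since the gradient vanishes,

$$R(\theta)-R(\theta^*)=E\big[\,|r(\theta)|\,\mathbf 1\{r(\theta)r(\theta^*)<0\}\big],$$

where $r(\theta)=y-\theta^Tz$. Take a small closed disc in each $H_y\cap\Omega$. If $\theta$ is near $\theta^*$, the integral along the normal line through a point $x$ of such a disc is at least a constant times $((\theta-\theta^*)^Tz)^2$. No nonzero affine function vanishes on both discs. Thus $R(\theta)-R(\theta^*)\ge a\|\theta-\theta^*\|^2$ near $\theta^*$ for some $a>0$. This also proves uniqueness.

Let $R_l$ be the empirical hinge risk. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$E\sup_{\|\theta-\theta^*\|\le t}\big|(R_l-R)(\theta)-(R_l-R)(\theta^*)\big|\le4t\sqrt{E\|z\|^2/l}.$$

We apply Markov's inequality at a small constant radius $t\le\|w^*\|/2$, and at a radius $t=K/\sqrt l$ with $K$ large. On either sphere, $R_l(\theta)-R_l(\theta^*)\ge at^2/2$. By convexity, the same holds outside the sphere. So there is a constant $\bar v>0$ such that, with probability at least $1-\omega/4$,

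- $R_l(\theta)\le R_l(\theta^*)+2\bar v$ implies $\|w\|\ge\|w^*\|/2$, and
- $R_l(\theta)\le R_l(\theta^*)+(1+\|w^*\|^2)/l$ implies $\|\theta-\theta^*\|\le K/\sqrt l$.

Let $F(\theta)\equiv\|w\|^2/2+ClR_l(\theta)$ be the primal objective. For $\theta=\theta(\alpha)$,

$$F(\theta)+f(\alpha)=\sum_i\big[C(y_ir_i)_+-\alpha_iy_ir_i\big].$$

If $r_i>v$ then $i\notin I_{up}$, and if $r_i<0$ then $i\notin I_{low}$. In both cases $\alpha_i=C\,\mathbf 1\{y_ir_i>0\}$, and the $i$th term is zero. Every other term is at most $Cv$. By weak duality,

$$f(\alpha)-f^*\le F(\theta)+f(\alpha)\le Cv\,\big|\{i\mid0\le r_i\le v\}\big|.\tag{4.9}$$

Also $-f(\alpha)\le F(\theta^*)$, so

$$R_l(\theta)\le R_l(\theta^*)+\|w^*\|^2/(2l)+v .$$

This proves (b).

If $v\ge\bar v$, (a) follows from (4.9) by counting all $l$ examples. If $v<\bar v$, then $\|w\|\ge\|w^*\|/2$. For each label, the examples counted in (4.9) then lie in a slab of width at most $Kv$. Such a slab has probability at most $Kv$ by Assumption 1. Lemma 1(b) gives (a). □

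**Lemma 5** *There is a constant $0<\eta<1$ such that, for large $l$, the following holds on the event of Lemma 4, except with probability $\omega/3$. For all $C\ge1$ and all feasible $\alpha$ with $0<v\le1/l$, the set $E=\{i\mid|r_i(\theta(\alpha))|\le\eta/l\}$ satisfies*

$$\|z_i\|\le1/\eta\ \text{ for }i\in E,\qquad\Big\|\sum_{i\in E}d_iz_i\Big\|\ge\eta\|d\|\ \text{ for all }d.\tag{4.10}$$

*In particular, $|E|\le n+1$.*

**Proof.** Take a $1/l$-net of the ball in Lemma 4(b), with at most $Kl^{(n+1)/2}$ points. Fix a net point $\bar\theta$. Call an example *near* if $|r_i(\bar\theta)|\le2\|z_i\|/l$, and define

$$G\equiv\sum_{i\text{ not near}}y_iz_i\mathbf 1\{y_ir_i(\bar\theta)>0\},\qquad U\equiv1+\|w^*\|+\sum_{i\text{ near}}\|z_i\| .$$

Suppose $\theta=\theta(\alpha)$ is within $1/l$ of $\bar\theta$. If $i$ is not near, $r_i(\theta)$ has the sign of $r_i(\bar\theta)$, and $|r_i(\theta)|>1/l\ge v$. Hence $\alpha_i=C\,\mathbf 1\{y_ir_i(\bar\theta)>0\}$. As $\sum_i\beta_iz_i=(w,0)$ and $C\ge1$, we obtain $\|G\|\le U$.

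Let $\mathcal B$ be the event that (4.10) fails for the set $\{i\mid|r_i(\theta)|\le\eta/l\}$ at some $\theta$ within $1/l$ of $\bar\theta$. This event depends only on the near examples. It suffices to bound the probability that both $\mathcal B$ and $\|G\|\le U$ occur. Neither event involves $C$.

*The sum $G$ is rarely small.* We use the following result of Esseen (1968). Suppose independent vectors in $R^d$ have a common law which is not concentrated on a hyperplane. Then the sum of $k$ of them lies in a given unit ball with probability $O(k^{-d/2})$, uniformly over the ball.

Let $\mu_0$ be the equal mixture of two laws. The first is a positive example uniform in a small ball about a point of $H_{-1}\cap\Omega$. The second is a negative example uniform in a small ball about a point of $H_1\cap\Omega$. Such examples are not near, and each contributes $yz$ to $G$. Under $\mu_0$, the law of $yz$ is not concentrated on a hyperplane of $R^{n+1}$.

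Condition on the indices and values of the near examples. The other examples are independent, and their law is a mixture in which $\mu_0$ has a fixed positive weight. If at most $l/2$ examples are near, then at least $l/K$ are drawn from $\mu_0$, except with exponentially small probability. Condition also on all examples not drawn from $\mu_0$, and cover a ball of radius $U$ by unit balls. This gives

$$\Pr(\|G\|\le U\mid\text{near examples})\le KU^{n+1}l^{-(n+1)/2}.\tag{4.11}$$

If more than $l/2$ examples are near, then $U>l/2$ and (4.11) is trivial.

*The law of the near examples.* Describe a near example of label $y$ by the projection $x'$ of $x$ onto the orthogonal complement of $w^*$, and by $t=l\,r(\bar\theta)$. For large $l$ these are valid coordinates, and $|t|\le2\|z\|\le K(1+\|x'\|)$. In these coordinates, $l\rho_y(x)\,dx$ on the near region is bounded by

$$d\mu\equiv Ke^{-\|x'\|/K_0}\,\mathbf 1\{|t|\le K(1+\|x'\|)\}\,dx'dt .$$

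This measure is finite, has all moments, and does not depend on $l$ or $\bar\theta$. Therefore every moment of $U$ is bounded. Also, the probability of a near example with $\|z\|>1/\eta$ tends to zero with $\eta$, uniformly in $l$ and $\bar\theta$.

*The event $\mathcal B$ is rare.* Suppose the second part of (4.10) fails at $\theta$. We claim that there are a subset $E'\subset E$ and a unit vector $d$ with

$$|E'|\le n+2,\qquad\text{at most }n+1\text{ members of each label},\qquad\Big\|\sum_{i\in E'}d_iz_i\Big\|\le\eta .$$

If $|E|\le n+1$, take $E'=E$. Otherwise choose $n+2$ members, whose vectors are linearly dependent. If both labels occur among them, we are done. If all have label $y$, keep $n+1$ of them. They satisfy $|(w,b-y)^Tz_i|\le\eta/l$ with $\|w\|\ge\|w^*\|/2$. Their square matrix thus has a singular value of at most $K\eta/l\le\eta$, which proves the claim.

Since $r_i(\bar\theta)=r_i(\theta)+(\theta-\bar\theta)^Tz_i$, the vectors $\zeta_i\equiv(z_i,t_i)\in R^{n+2}$ satisfy

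$$\Big\|\sum_{i\in E'}d_i\zeta_i\Big\|\le K\eta .\tag{4.12}$$

As $l\to\infty$ with $(x',t)$ fixed, $\zeta$ tends to $\zeta^*=(x^*,1,t)$, uniformly in $\bar\theta$. Here $x^*$ is the point of $H_y$ with projection $x'$. For label $y$, the vectors $\zeta^*$ form an affine subspace whose linear span $V_y$ has dimension $n+1$. No such vector of label $1$ lies in $V_{-1}$.

For a tuple with the size and labels allowed for $E'$, the vectors $\zeta_i^*$ are linearly independent outside a null set of the product of copies of $\mu$. To see this, add them one at a time, positive labels first. At each step the current span does not contain the $V_y$ of the next vector, so that vector avoids the span almost everywhere.

The expected number of tuples satisfying (4.12) for some unit $d$ is bounded by the product measure of such tuples, summed over finitely many sizes and label patterns. By Fatou's lemma, its upper limit as $l\to\infty$ is at most the corresponding measure for the $\zeta_i^*$. This measure tends to zero with $\eta$. Hence

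$$\lim_{\eta\to0}\ \limsup_{l\to\infty}\ \max_{\bar\theta}\Pr(\mathcal B)=0.\tag{4.13}$$

Finally, by (4.11) and the Cauchy–Schwarz inequality,

$$\sum_{\bar\theta}\Pr(\mathcal B,\ \|G\|\le U)\le K\max_{\bar\theta}\big(E[U^{2n+2}]\Pr(\mathcal B)\big)^{1/2}.$$

By (4.13), this is below $\omega/3$ for a small fixed $\eta$ and all large $l$. □

# 5 Some Practical Considerations

Theorems 2 and 3 show where the time goes when linear SVM is trained. The matrix $Q$ has rank at most $n$, but this does not harm the final rate. The last iterations solve a problem with at most $n+1$ variables, whose conditioning is bounded independently of $l$ and $C$. The expensive part comes earlier. As the proof of Theorem 3 shows, $e^T\alpha$ must grow to order $Cl$ by steps whose average size is bounded.

The dependence on the tolerance is additive. Below $\epsilon_1$, further digits cost on average a bounded number of iterations each. With a fixed tolerance and large $l$, the method may stop before it reaches this stage, so the local rate says little about the training time.

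A direct implementation spends order $nl$ operations per iteration. When $J$ is polylogarithmic, its total cost at a fixed tolerance is therefore $Cl^2$ up to logarithmic factors. This count does not take shrinking into account.

The results also quantify the effect of scaling. Multiplying all attributes by $s\ge1$ produces the same working sets and violations as replacing $C$ by $Cs^2$. The iteration count is then $Cs^2l$ up to the same factors.

# 6 Examples

We verify the assumptions for two families. In both, Assumption 2 holds, for instance, if the classes are equally likely and have different means. In that case $R(0)=1=2\min(\pi_1,\pi_{-1})$, while the gradient of $R$ in $w$ at zero is $-E[yx]\ne0$.

First, let each class be a mixture of non-degenerate Gaussians with bounded means and finitely many covariance matrices. This includes finite Gaussian mixtures. It also includes every bounded distribution with both labels present and independent Gaussian noise added to the attributes. Then $\Omega=R^n$, and

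$$\rho_y(x)\le Ke^{-\|x\|^2/K},\qquad\|\nabla\log\rho_y(x)\|\le K(1+\|x\|).$$

A ball of radius $K\sqrt{\log l}$ has probability at least $1-1/l$. Cover it by $O(\log^nl)$ cubes of side $1/\sqrt{\log l}$. On the double of each cube, $\log\rho_y$ varies by a bounded amount. Thus $J=O(\log^nl)$, and Theorems 2 and 3 give (1.2).

Second, let $\Omega=(0,1)^n$, with both densities between two positive constants. In each coordinate, take the intervals $[2^{-j-1},2^{-j}]$, $1\le j\le\log_2l$, and their reflections about $1/2$. Their doubles lie in $(0,1)$. Their products cover all but probability $O(1/l)$. Again $J=O(\log^nl)$, and (1.2) holds.

# 7 Discussion

Several parts of the proof adapt known ideas. Lemma 2 is a quantitative form of the counting argument of Lin (2001a), and is close in purpose to the analysis of List and Simon (2009). Shalev-Shwartz and Zhang (2013) used the number of examples near the margin to sharpen a rate, as we do in Lemma 4. The calculation in Lemma 5 resembles those for basic solutions in quantile regression (Koenker and Bassett, 1978; Knight, 2008). The centrally symmetric regions in Lemma 3 follow the use of Macbeath regions for random polytopes (Bárány and Larman, 1988).

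Lemmas 2 and 4 alone allow up to $l$ clipped steps in every block, and so give only a bound quadratic in $l$. Two new ingredients remove the extra factor:

1. Property (H) turns each reversal of a variable into a nearly empty wedge. Comparing the half-spaces of different variables shows that few variables can reverse in the same stretch of the run.

2. Clipped steps are counted at all scales of their age. This makes the geometric bound effective over the whole run, without any independence between iterations.

The results have limits. The dimension is fixed, and the factor $\log^nl$ is not informative when $n$ is large. We have not optimized the logarithms, and our lower bound concerns only the term $Cl$. For supports with a curved boundary, $J$ may grow as a power of $l$. Finally, property (H) is specific to the linear kernel and the maximal violating pair. Our proof does not cover nonlinear kernels, larger working sets, or second order selection.
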